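\documentclass[a4paper,11pt]{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[utf8]{inputenc}

\newcommand{\R}{\mathbb{R}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\LT}[1]{\left\|#1\right\|_{L^2_T}}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{kor}[thm]{Corollary}
\newtheorem*{remark}{Remark}

\title{The exact exponent of model order reduction for parabolic bilinear systems with bounded controls}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Discretising a diffusion equation with controlled conductivity leads to a bilinear system whose coupling matrices are as
stiff as its state matrix. The known Gramian-based error bounds then degenerate as the mesh is refined. We study all bilinear
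systems with a symmetric negative definite state matrix and with coupling, input and output matrices of size at most one in
the energy norm. The controls are measurable and bounded by a constant $k\in(0,1)$. We prove that, in the worst case over this
class, the best $\mathcal H_\infty$-error of a bilinear reduced model of order $r$ is
\[
 r^{-\frac{2}{\pi}\arccos k+o(1)},
\]
and that the Kolmogorov width of the trajectories decays with exactly half this exponent. The upper bound is attained by a
Galerkin projection built from Gramians in which the scalar shift of type II balanced truncation is replaced by a matrix.
Its constants depend on $k$ only. The lower bound holds already for symmetric systems with one input and one output, and
for every reduced model that is affine in its state.
\end{abstract}
\textbf{Keywords:} Model order reduction, bilinear systems, parabolic equations, Gramians, error bound, Kolmogorov width.

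\noindent\textbf{MSC classification:} 93A15, 93B11, 93C10, 41A46, 47B10.

\section{Introduction}

Fine spatial discretisations of partial differential equations (PDEs) are too expensive to be simulated for many different
controls. Model order reduction (MOR) replaces them by systems of small order $r$. For this to be useful, the order needed for
a given accuracy should stay bounded under mesh refinement, and one would like to know how large it is. We study this question
for bilinear systems in which the control may act on the principal part of a parabolic equation.\medskip

Balanced truncation (BT) of bilinear systems is classically based on the type I Gramians, see \cite{bennerdamm}. Redmann
\cite{redmann} obtained an $\mathcal H_\infty$-error bound by restricting the controls to $|u(t)|\le k$ and building $k$ into
the so-called type II Gramians. Later bounds depend on the control energy instead
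\cite{beckerhartmann,redmannenergy,redmannlink,redmannduff}, and widths of bilinear reachable sets are estimated in
\cite{zuyev}. These results suit coupling operators that are bounded on the state space. If the control multiplies a diffusion
operator, the amplitude admitted by the type II Gramians can shrink to zero with the mesh size, although the equation remains
uniformly parabolic. The theory of parametric PDEs does not fill this gap. It gives fast convergence for finitely many
constant parameters, or for parameter sets with decaying widths \cite{bachmayrcohen,cohendevore}, whereas a ball in
$L^\infty$ is not even compact.\medskip

In this paper, we determine how the best possible order of convergence depends on the control amplitude. We consider systems
with a symmetric negative definite state matrix, normalised so that $k<1$ guarantees uniform parabolicity; see
\eqref{class1} and \eqref{class2}. For $0<k<1$, we show that the worst-case output error over this class is
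$r^{-\theta(k)+o(1)}$ and that the worst-case state error is $r^{-\theta(k)/2+o(1)}$, where
\begin{equation}\label{theta}
 \theta(k)=\frac2\pi\arccos k=\frac4\pi\arctan\frac1{\sqrt\chi},\qquad \chi=\frac{1+k}{1-k}.
\end{equation}
Here $\chi$ is the contrast which the control can produce. If, for instance, the conductivity may deviate from its nominal
value by fifty per cent, the exponent is $2/3$.\medskip

Section \ref{sec:gram} introduces the Gramians and shows that their Schatten $p$-norms can be bounded uniformly if
$k<\cos(\pi/2p)$. The reduced order model (ROM) is described in Section \ref{sec:rom}, and its error is bounded in Section
\ref{sec:bound}. Section \ref{sec:lower} contains the matching lower bound and the main result, Corollary \ref{main}.\medskip

Several tools are borrowed. Matrix multipliers in Lyapunov inequalities are standard in robust control and in the reduction
of uncertain systems \cite{beckdoyleglover,petersen}. Our existence proof for the Gramians follows the duality behind
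noncommutative maximal inequalities \cite{junge}. The constant in it is the norm of the Riesz projection, found by Hollenbeck
and Verbitsky \cite{hv} for functions and by Long \cite{long} for matrices; see \cite{neuwirthricard} for an earlier special
case. We need a variant of the matrix inequality and prove it in the appendix, using a theorem of Hein\"avaara
\cite{heinavaara}. No novelty is claimed for that constant. In the lower bound, a Toeplitz matrix with discontinuous symbol is
combined with widely separated time scales. This device goes back to McIntosh's counterexample on square roots of accretive
operators \cite{mcintosh}.

\section{Setting and Gramians with matrix shifts}\label{sec:gram}

We consider the system
\begin{equation}\label{sys}
 \dot x(t)=Ax(t)+Bu(t)+\sum_{i=1}^m N_ix(t)u_i(t),\quad x(0)=0,\qquad y(t)=Cx(t),
\end{equation}
with real matrices and $x(t)\in\R^n$. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for operator norms,
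$\|\cdot\|_{S_p}$ for the $\ell^p$-norm of the singular values, and $\LT{\cdot}$ for the norm of $L^2(0,T)$. Throughout,
$0<k<1$. A control is \emph{admissible} if it is measurable and $|u(t)|\le k$ for all $t$.

Let $\mathcal P$ be the class of all systems \eqref{sys}, with any number of states, inputs and outputs, for which $K:=-A$ is
symmetric positive definite and
\begin{gather}
 \sum_{i=1}^m N_iK^{-1}N_i^T\le K,\qquad \sum_{i=1}^m N_i^TK^{-1}N_i\le K,\label{class1}\\
 \tr(B^TK^{-1}B)\le1,\qquad \tr(CK^{-1}C^T)\le1.\label{class2}
\end{gather}
Condition \eqref{class2} only fixes the scale of $x$ and $y$. In the energy coordinates $z=K^{1/2}x$, the system reads
\begin{equation}\label{sysz}
 D\dot z+z=S(u)z+bu,\qquad y=cz,\qquad S(u)=\sum_{i=1}^m u_iS_i,
\end{equation}
where $D=K^{-1}$, $S_i=K^{-1/2}N_iK^{-1/2}$, $b=K^{-1/2}B$ and $c=CK^{-1/2}$. Condition \eqref{class1} becomes
$\sum_iS_iS_i^T\le I$ and $\sum_iS_i^TS_i\le I$. In particular, $\|S(u)\|\le|u|$.

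\paragraph{An example}
Take the equation
\[
 \partial_tw=\operatorname{div}\Big(\big(a_0+\sum_{i=1}^m u_i(t)a_i\big)\nabla w\Big)+\sum_{i=1}^m u_i(t)f_i
\]
with homogeneous Dirichlet conditions on a bounded domain $\Omega\subset\R^d$. Let the coefficients be measurable, let $a_0$ be
bounded above and away from zero, and let $\sum_{i\ge1}a_i^2\le a_0^2$. Consider any conforming Galerkin discretisation with an
$L^2$-orthonormal basis. Then $U:z\mapsto a_0^{1/2}\nabla w$ is an isometry into $L^2(\Omega)^d$, and $S_i=-U^*(a_i/a_0)U$.
Hence \eqref{class1} holds on every mesh. The traces in \eqref{class2} are bounded by the sums of the squared dual energy norms
of the sources and of the output functionals, respectively.

\paragraph{Type I and type II Gramians}
The type II observability Gramian of \cite{redmann} solves
\begin{equation}\label{typeII}
 A^TQ+QA+k^2Q+\sum_{i=1}^mN_i^TQN_i=-C^TC,
\end{equation}
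and the operator on the left is required to be stable. One may first replace $N_i$ by $N_i/\gamma$ and $k$ by $\gamma k$.
Let $m=1$ and $N_1=A$, which satisfies \eqref{class1}. Stability then means $\gamma^2k^2+\lambda^2/\gamma^2<2\lambda$ for every
eigenvalue $\lambda$ of $K$. Whatever $\gamma$ is, this forces
\[
 k<2\sqrt{\lambda_{\min}(K)/\lambda_{\max}(K)},
\]
a bound of the order of the mesh size. The type I Gramians have no term $k^2Q$, but they still need
$\gamma^2>\lambda_{\max}(K)/2$, and the error bounds in \cite{redmannlink} grow exponentially with $\gamma^2\LT{u}^2$.

\paragraph{Gramians with matrix shifts}
The term $k^2Q$ in \eqref{typeII} comes from Young's inequality with a scalar weight. A matrix weight can treat each time
scale differently. For $\kappa>0$, we therefore look for positive definite $P,G,Q,H$ with
\begin{align}
 AP+PA^T+PG^{-1}P+\kappa^2\sum_{i=1}^mN_iGN_i^T+BB^T&<0,\label{gramP}\\
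 A^TQ+QA+QH^{-1}Q+\kappa^2\sum_{i=1}^mN_i^THN_i+C^TC&<0.\label{gramQ}
\end{align}
By taking Schur complements, these are linear matrix inequalities. For $\kappa=k$ and $H=Q/k^2$, the second one is the
inequality version of \eqref{typeII}. We put
\[
 \tilde G=K^{1/2}GK^{1/2},\qquad \tilde H=K^{1/2}HK^{1/2},\qquad Z=K^{1/2}PK^{-1/2}.
\]
Multiplying \eqref{gramP} by $K^{-1/2}$ from both sides turns it into
\begin{equation}\label{gramZ}
 F:=Z+Z^T-Z^T\tilde G^{-1}Z>\kappa^2\sum_{i=1}^mS_i\tilde GS_i^T+bb^T.
\end{equation}

We first derive energy bounds. Fix $T>0$ and an admissible control. Let $\mathcal S$ be multiplication by $S(u(t))$ on
$L^2(0,T)$, and let $M$ map $f$ to the solution of $D\dot z+z=f$, $z(0)=0$. The operator $M$ is the compression to $(0,T)$ of
the Fourier multiplier
\[
 M(\omega)=(I+\ii\omega D)^{-1},
\]
and $M^*$ is the compression of $M(-\omega)$. By Plancherel's theorem, norm bounds that are uniform in $\omega$ pass to such
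operators. In particular $\|M\|\le1$, while $\|\mathcal S\|\le k$. The solution of \eqref{sysz} is $z=Mf$ with
$f=\mathcal Sz+bu=(I-\mathcal SM)^{-1}bu$.

\begin{lem}\label{energy}
Let \eqref{class1}, \eqref{gramP} and \eqref{gramQ} hold with $\kappa>k$, and let $u$ be admissible. For $w\in L^2(0,T)$ with
values in the output space, put $f'=(I-\mathcal S^*M^*)^{-1}c^Tw$. Then
\[
 \max\Big\{\LT{\tilde G^{-1/2}z},\LT{\tilde G^{-1/2}f}\Big\}\le\frac{\LT u}{1-k/\kappa},\qquad
 \LT{\tilde H^{-1/2}f'}\le\frac{\LT w}{1-k/\kappa}.
\]
\end{lem}
\begin{proof}
Let $X=I+\ii\omega D$. As $DZ=K^{-1/2}PK^{-1/2}$ is symmetric, we have $XZ+Z^TX^*=Z+Z^T$. Therefore
\[
 X\tilde GX^*-F=(X\tilde G-Z^T)\tilde G^{-1}(X\tilde G-Z^T)^*\ge0.
\]
This gives $\|\tilde G^{-1/2}MF^{1/2}\|\le1$ and, for $\omega=0$, also $F\le\tilde G$. The Cauchy--Schwarz inequality and
\eqref{gramZ} yield
\[
 S(u)\tilde GS(u)^T\le k^2\sum_iS_i\tilde GS_i^T\le (k/\kappa)^2F,\qquad bb^T\le F.
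\]
From $f=\mathcal SMf+bu$ we obtain $\LT{F^{-1/2}f}\le\frac k\kappa\LT{F^{-1/2}f}+\LT u$. Both norms in the maximum are at most
$\LT{F^{-1/2}f}$, so the first estimate follows. The second one is proved in the same way with $Q,H,S_i^T,c^T,M^*$ in place
of $P,G,S_i,b,M$.
\end{proof}

Thus, the trajectories have little energy along eigenvectors of $\tilde G$ with small eigenvalues. The next question is how
fast these eigenvalues can be made to decay. We use the following inequality, which is proved in the appendix. If $X$ is the
upper triangular part of $Y$, it is the sharp bound for triangular truncation \cite{long}.

\begin{lem}\label{riesz}
Let $1<p<\infty$ and $1/p+1/q=1$. If $X$ and $Y$ are matrices of equal size and all eigenvalues of $X(X-Y)^*$ lie on the
imaginary axis, then $\|Y\|_{S_{2q}}\ge\cos(\pi/2p)\,\|X\|_{S_{2q}}$.
\end{lem}

\begin{thm}\label{exist}
Let $1<p<\infty$ and $0<\kappa<\cos(\pi/2p)$. For every system in $\mathcal P$, the inequalities \eqref{gramP} and
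\eqref{gramQ} have positive definite solutions with
\[
 \|\tilde G\|_{S_p},\ \|\tilde H\|_{S_p}\le \varrho_0:=\frac{2}{\cos^2(\pi/2p)-\kappa^2}.
\]
\end{thm}
\begin{proof}
The class $\mathcal P$ is invariant under transposition of the data, so it suffices to treat \eqref{gramP}; the number of
columns of $b$ plays no role. Consider the convex set of all matrices
\begin{equation}\label{block}
 \begin{bmatrix}Z+Z^T-\kappa^2\sum_iS_i\tilde GS_i^T-bb^T&Z^T\\ Z&\tilde G\end{bmatrix},
\end{equation}
where $Z=K^{1/2}PK^{-1/2}$, the matrices $P$ and $\tilde G$ are symmetric, and $\|\tilde G\|_{S_p}\le\varrho_0$. A positive
definite element gives $\tilde G>0$ and \eqref{gramZ}. It also gives $KP+PK>0$ and hence $P>0$.

Suppose that there is no such element. Then the set can be separated from the open cone of positive definite matrices. So there
is a nonzero positive semidefinite matrix whose trace pairing with every matrix \eqref{block} is nonpositive. Writing it as
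$\left[\begin{smallmatrix}X\\-Y\end{smallmatrix}\right]\left[\begin{smallmatrix}X\\-Y\end{smallmatrix}\right]^T$, we get
\[
 2\tr\big(ZX(X-Y)^T\big)+\tr\Big(\tilde G\big(YY^T-\kappa^2\sum_iS_i^TXX^TS_i\big)\Big)\le\tr(bb^TXX^T).
\]
Since $P$ is an arbitrary symmetric matrix, $K^{-1/2}X(X-Y)^TK^{1/2}$ must be skew-symmetric. Hence the first term vanishes, and
Lemma \ref{riesz} applies. Maximising over $\tilde G$ and using \eqref{class2} gives
\[
 \varrho_0\Big\|YY^T-\kappa^2\sum_iS_i^TXX^TS_i\Big\|_{S_q}\le\|XX^T\|_{S_q}.
\]
By \eqref{class1}, the eigenvalues of $\sum_iS_i^TXX^TS_i$ arise from those of $XX^T$ by applying a doubly substochastic
matrix. This does not increase their $\ell^q$-norm. By Lemma \ref{riesz}, the left-hand side is therefore at least
\[
 \varrho_0\big(\cos^2(\pi/2p)-\kappa^2\big)\|XX^T\|_{S_q}=2\|XX^T\|_{S_q}.
\]
It follows that $X=0$ and then that $Y=0$, a contradiction.
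\end{proof}

\section{The reduced order model}\label{sec:rom}

Theorem \ref{exist} gives no uniform control of sums of eigenvalues, so we do not aim at a bound by a sum of neglected values.
Instead, we truncate the Gramians separately on each time scale and then apply a Galerkin projection.

Fix solutions of \eqref{gramP} and \eqref{gramQ}, an exponent $p\ge1$ and a tolerance $0<\delta\le1/2$. Put
\[
 \varrho=\|\tilde G+\tilde H\|_{S_p},\qquad \Sigma=(\tilde G+\tilde H)/\varrho,\qquad L=\lceil2\log_2(1/\delta)\rceil.
\]
For $j\in\mathbb Z$, let $E_j$ be the spectral projection of $D$ for $(0,2^j)$, and let $\Delta_j=E_{j+1}-E_j$. The orthogonal
projection onto a subspace $\mathcal U$ is denoted by $\Pi_{\mathcal U}$. We select two families of subspaces.
\begin{enumerate}
\item Let $\mathcal U_j=\{0\}$ as long as $E_j=0$. Given $\mathcal U_{j-1}$, obtain $\mathcal U_j$ by adding the eigenvectors of
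$(E_j-\Pi_{\mathcal U_{j-1}})\Sigma(E_j-\Pi_{\mathcal U_{j-1}})$ with eigenvalues larger than $\delta^2$.
\item Let $\mathcal O_j$ be spanned by the eigenvectors of $\Delta_j\Sigma\Delta_j$ with eigenvalues larger than $\delta^2/L$.
\end{enumerate}
These spaces lie in the ranges of $E_j$ and $\Delta_j$, respectively, and
\begin{equation}\label{resid}
 \|(E_j-\Pi_{\mathcal U_j})\Sigma^{1/2}\|\le\delta,\qquad \|(\Delta_j-\Pi_{\mathcal O_j})\Sigma^{1/2}\|\le\delta/\sqrt L.
\end{equation}
We define
\[
 \mathcal V=\sum_j\mathcal U_j+\sum_j\sum_{l=0}^{L-1}D^l\mathcal O_j.
\]
Every orthonormal family $(q_i)$ satisfies $\sum_i(q_i^T\Sigma q_i)^p\le\tr\Sigma^p=1$. So the first step selects at most
$\delta^{-2p}$ vectors in total, and the second one at most $L^p\delta^{-2p}$. Hence
\begin{equation}\label{order}
 r:=\dim\mathcal V\le2L^{p+1}\delta^{-2p},
\end{equation}
however many time scales there are. Let the columns of $W$ be an orthonormal basis of $K^{-1/2}\mathcal V$. The ROM is
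\begin{equation}\label{rom}
 \dot x_r=W^TAWx_r+W^TBu+\sum_{i=1}^mW^TN_iWx_ru_i,\quad x_r(0)=0,\qquad y_r=CWx_r.
\end{equation}
In terms of $z_r=K^{1/2}Wx_r\in\mathcal V$, it says that the residual of \eqref{sysz} is orthogonal to $\mathcal V$. Equivalently,
$z_r=M_r(\mathcal Sz_r+bu)$, where $M_r$ has the multiplier
\[
 M_r(\omega)=V(I+\ii\omega V^TDV)^{-1}V^T
\]
and the columns of $V$ are an orthonormal basis of $\mathcal V$. Again $\|M_r\|\le1$.

\section{$\mathcal H_\infty$-error bound}\label{sec:bound}

We start with the error $\mathcal E=M-M_r$ of the linear part.

\begin{lem}\label{linear}
For all $\omega\in\R$, we have $\|\mathcal E(\omega)\Sigma^{1/2}\|\le5\sqrt2\,\delta$ and
$\|\Sigma^{1/2}\mathcal E(\omega)\Sigma^{1/2}\|\le50\,\delta^2$.
\end{lem}
\begin{proof}
By continuity, we may assume that $\omega\ne0$. Choose $j$ with $1\le2^j|\omega|<2$, and put
$|z|_\omega^2=z^*(I+|\omega|D)z$. Let $f=\Sigma^{1/2}h$ with $h\in\mathbb C^n$ and $|h|\le1$, so that $|f|\le1$. We claim that the
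complexification of $\mathcal V$ contains a vector $\tilde z$ with
\begin{equation}\label{best}
 |M(\omega)f-\tilde z|_\omega\le5\delta.
\end{equation}
Let $\varphi_i$ be the Taylor polynomial of degree $L-1$ of $s\mapsto(1+\ii\omega s)^{-1}$ at the midpoint of $[2^i,2^{i+1}]$.
Summing the geometric series shows that $|1-(1+\ii\omega s)\varphi_i(s)|\le3^{-L}\le\delta$ on this interval. We take
\[
 \tilde z=\Pi_{\mathcal U_{j-L}}f+\sum_{i=j-L}^{j+L-1}\varphi_i(D)\Pi_{\mathcal O_i}f
\]
and split the error along three spectral subspaces of $D$. Note that $(1+s)/(1+s^2)\le2/(1+s)$ for $s\ge0$.

On the range of $I-E_{j+L}$, we have $|\omega|D\ge\delta^{-2}$, and $\tilde z$ has no component there. This part contributes at
most $2\delta^2$ to the squared error.

On the range of $E_{j-L}$, we have $|\omega|D\le2\delta^2\le\delta$, so $M(\omega)$ differs from the identity by at most
$\delta$. By \eqref{resid}, the contribution is at most $(1+\delta)(2\delta)^2\le6\delta^2$.

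The remaining part of the error is $M(\omega)$ applied to
\[
 \sum_{i=j-L}^{j+L-1}\Big[(\Delta_i-\Pi_{\mathcal O_i})f+\big(I-(I+\ii\omega D)\varphi_i(D)\big)\Pi_{\mathcal O_i}f\Big].
\]
By orthogonality and \eqref{resid}, this vector has norm at most $(\sqrt2+1)\delta$. The contribution is at most
$2(\sqrt2+1)^2\delta^2\le12\delta^2$, and \eqref{best} follows.

The form $a(z,w)=w^*(I+\ii\omega D)z$ satisfies $|a(z,w)|\le|z|_\omega|w|_\omega$ and $|a(z,z)|\ge|z|_\omega^2/\sqrt2$. The
vector $e=\mathcal E(\omega)f$ satisfies $a(e,w)=0$ for $w\in\mathcal V$. C\'ea's lemma and \eqref{best} give
$|e|\le|e|_\omega\le5\sqrt2\,\delta$. Now let $f'=\Sigma^{1/2}h'$ with $|h'|\le1$, and let $\tilde z'$ be the approximation
\eqref{best} of $M(-\omega)f'$. Then
\[
 |f'^*e|=|a(e,M(-\omega)f'-\tilde z')|\le25\sqrt2\,\delta^2.\qedhere
\]
\end{proof}

\begin{thm}\label{bound}
Consider a system in $\mathcal P$ and solutions of \eqref{gramP} and \eqref{gramQ} with $\kappa>k$. The ROM \eqref{rom}, whose
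order is bounded by \eqref{order}, satisfies
\begin{align*}
 \LT{y-y_r}&\le\frac{50\,\varrho\,\delta^2}{(1-k)(1-k/\kappa)^2}\LT u,\\
 \LT{K^{1/2}(x-Wx_r)}&\le\frac{5\sqrt{2\varrho}\;\delta}{(1-k)(1-k/\kappa)}\LT u
\end{align*}
for every $T>0$ and every admissible control.
\end{thm}
\begin{proof}
Let $f$ and $f'$ be as in Lemma \ref{energy}, with $\LT w=1$. Since $\tilde G,\tilde H\le\varrho\Sigma$, that lemma gives
\begin{equation}\label{ff}
 \LT{\Sigma^{-1/2}f}\le\frac{\sqrt\varrho\,\LT u}{1-k/\kappa},\qquad \LT{\Sigma^{-1/2}f'}\le\frac{\sqrt\varrho}{1-k/\kappa}.
\end{equation}
The error $e=z-z_r$ solves $e=\mathcal Ef+M_r\mathcal Se$. Hence $\LT e\le\LT{\mathcal Ef}/(1-k)$, and the state bound follows
from Lemma \ref{linear} and \eqref{ff}. The same equation can be written as $(I-M\mathcal S)e=\mathcal Ef-\mathcal E\mathcal Se$.
Therefore
\[
 \langle w,y-y_r\rangle=\langle f',(I-M\mathcal S)e\rangle=\langle f',\mathcal Ef\rangle-\langle\mathcal E^*f',\mathcal Se\rangle.
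\]
The multiplier of $\mathcal E^*$ is $\mathcal E(-\omega)$. By Lemma \ref{linear}, \eqref{ff} and the state bound, the modulus of the
right-hand side is at most
\[
 50\,\delta^2\Big(1+\frac k{1-k}\Big)\frac{\varrho\,\LT u}{(1-k/\kappa)^2}.
\]
It remains to take the supremum over $w$.
\end{proof}

\begin{kor}\label{upper}
For $0<k<1$ there is a constant $C_k$ with the following property. For every system in $\mathcal P$ and every $r\ge2$, there is
a Galerkin ROM \eqref{rom} of order at most $r$ such that, with $\varepsilon_r=C_k\,r^{-\theta(k)}(\log r)^5$,
\[
 \LT{y-y_r}\le\varepsilon_r\LT u,\qquad \LT{K^{1/2}(x-Wx_r)}\le\sqrt{\varepsilon_r}\,\LT u
\]
for every $T>0$ and every admissible control.
\end{kor}
\begin{proof}
The zero model has errors at most $\LT u/(1-k)$, so we may assume that $r$ is large in terms of $k$. Put
$1/p=\theta(k)-1/\log r$, and let $\kappa$ be the midpoint of $k=\cos(\pi\theta(k)/2)$ and $\cos(\pi/2p)$. For the Gramians of
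Theorem \ref{exist}, both $\varrho$ and $(1-k/\kappa)^{-1}$ are $O(\log r)$. Let $L_0=\lceil\log_2r\rceil$ and
\[
 \delta^2=(2L_0^{p+1}/r)^{1/p}=O\big(r^{-\theta(k)}(\log r)^2\big).
\]
Then $\delta^2\ge1/r$, so $L\le L_0$, and the order is at most $r$ by \eqref{order}. Now apply Theorem \ref{bound}.
\end{proof}

\section{Optimality of the exponent}\label{sec:lower}

For the lower bound, we admit all reduced models of the form
\begin{equation}\label{general}
 \dot x_r=A_r(u)x_r+b_r(u),\quad x_r(0)=0\in\R^r,\qquad y_r=C_r(u)x_r+c_r(u).
\end{equation}
The coefficients are arbitrary bounded Borel functions of the current control value. These models need not be stable or come
from a projection. They include all bilinear models of order at most $r$.

\begin{thm}\label{lower}
Let $0<k<1$ and $\theta'>\theta(k)$. For every sufficiently large $r$, there is a system in $\mathcal P$ with $m=1$, $A\le-I$,
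$N_1=N_1^T$, $C=B^T$ and $|B|=1$ which has the following properties.
\begin{enumerate}
\item[(i)] For every model \eqref{general} of order $r$, there are $T>0$ and an admissible control such that
$\LT{y-y_r}>r^{-\theta'}\LT u$.
\item[(ii)] For every subspace $\mathcal V$ of dimension at most $r$, there are $T>0$ and an admissible control such that
$\LT{\dist(K^{1/2}x,\mathcal V)}>r^{-\theta'/2}\LT u$.
\end{enumerate}
\end{thm}

We will switch the control at random. The averaged output of any model \eqref{general} is then a rational function of the
switching rate, of degree $O(r)$. The system is designed so that a combination of its averaged outputs oscillates too often to
be matched by such a function. The next lemma provides the oscillation.

We identify $\ell^2(\mathbb Z)$ with $L^2$ of the unit circle $|\zeta|=1$. Let $J$ be multiplication by
$-\ii\operatorname{sgn}(\im\zeta)$. Its matrix is real, skew-symmetric and orthogonal. Let $\Pi_j$ be the projection onto the
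indices $i\le j$, and let $\Pi_j^\perp=I-\Pi_j$.

\begin{lem}\label{toeplitz}
Let $0<\beta<1/2$ and $k_0=\sin\pi\beta$. For an even integer $\nu\ge2$, put
$f=\nu^{-1/2}(1+\zeta^2+\dots+\zeta^{2\nu-2})$ and $\alpha=\beta(\nu/2)^\beta\nu^{-1/2}$. Let $v_j\in\ell^2(\mathbb Z)$ solve
\begin{equation}\label{vj}
 v_j=\Pi_j\big(f+k_0^2J\Pi_j^\perp J^Tv_j\big).
\end{equation}
Then the following holds.
\begin{enumerate}
\item[(a)] $(-1)^j\langle f,v_j-v_{j-1}\rangle\ge\alpha^2$ for $\nu\le j<2\nu$.
\item[(b)] Every subspace of dimension at most $\nu/4$ has distance at least $\alpha/4$ from one of the vectors
$v_{\nu-1},\dots,v_{2\nu-1}$.
\end{enumerate}
\end{lem}
\begin{proof}
Put $\gamma=\pi\beta$ and $\mathcal T=\cos\gamma\,I+\sin\gamma\,J$. Let $J_j$ and $\mathcal T_j$ be the compressions to the range of
$\Pi_j$. On this range, $\Pi_jJ\Pi_j^\perp J^T=I+J_j^2$. So \eqref{vj} says that $\mathcal T_j\mathcal T_j^Tv_j=\Pi_jf$. Since
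$\mathcal T_j+\mathcal T_j^T=2\cos\gamma\,I$, the operator $\mathcal T_j$ is invertible and
\[
 v_j=\frac{(\mathcal T_j^{-1}+\mathcal T_j^{-T})\Pi_jf}{2\cos\gamma}.
\]
We invert $\mathcal T_j$ by the Wiener--Hopf method, see \cite{boettcher}. Let $g(\zeta)=\big(\frac{1+\zeta}{1-\zeta}\big)^\beta$.
Both $g$ and $1/g(\zeta)=g(-\zeta)$ belong to the Hardy space $H^2$, and $\mathcal T$ is multiplication by $\bar g/g$. The
function $z_j=\Pi_j(gf)/\bar g$ lies in the range of $\Pi_j$, because $\Pi_j(gf)$ is a polynomial of degree at most $j$. Moreover,
$\mathcal Tz_j-f=-\Pi_j^\perp(gf)/g$ has only frequencies above $j$. Hence $z_j=\mathcal T_j^{-1}\Pi_jf$. The reflection
$\zeta\mapsto-\zeta$ fixes $f$, commutes with $\Pi_j$ and turns $\mathcal T$ into $\mathcal T^T$. Therefore
$v_j=(z_j(\zeta)+z_j(-\zeta))/(2\cos\gamma)$.

Let $\alpha_j$ be the $j$th Taylor coefficient of $gf$. That of $f/g$ is then $(-1)^j\alpha_j$, and we find
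\begin{equation}\label{incr}
 v_j-v_{j-1}=\frac{\alpha_j\zeta^j}{2\cos\gamma}\Big(\frac1{\bar g}+(-1)^j\bar g\Big),\qquad
 \langle f,v_j-v_{j-1}\rangle=\frac{(-1)^j\alpha_j^2}{\cos\gamma}.
\end{equation}
For $j<2\nu$, the number $\sqrt\nu\,\alpha_j$ is the $j$th coefficient of
\[
 \frac{g(\zeta)}{1-\zeta^2}=\frac{(1+\zeta)^{2\beta}}{1-\zeta^2}\cdot(1-\zeta^2)^{-\beta}.
\]
The odd coefficients of the first factor increase from $2\beta$, and the even ones decrease to $2^{2\beta-1}$. So all of them
are at least $\beta$. The coefficients of the second factor are nonnegative, and those up to degree $2l$ have the sum
$\prod_{i=1}^l(1+\beta/i)\ge(l+1)^\beta$. Hence $\alpha_j\ge\alpha$ for $\nu\le j<2\nu$, which proves (a).

On the circle, $|\arg g|\le\pi/4$, so $|g+1/g|\ge\sqrt2$. By \eqref{incr}, the $\nu/2$ increments with even
$j\in[\nu,2\nu)$ have a Gram matrix that is at least $\frac12\alpha^2I$. By the Eckart--Young theorem, their squared distances from
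a subspace of dimension at most $\nu/4$ add up to at least $\nu\alpha^2/8$. So one increment has distance at least $\alpha/2$,
and (b) follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{lower}]
Choose $0<k_0<k_1<k$ and an integer $L\ge3$ such that
\begin{equation}\label{choice}
 \theta(k_0)+\frac4{L-2}<\theta'.
\end{equation}
Put $\tau=k_0/k_1$, $\eta=\sqrt{1-\tau^2}$, $\nu=50(L+1)^2r$ and $h=\nu^{-1/(L-2)}$. We use Lemma \ref{toeplitz} with
$\sin\pi\beta=k_0$. Since $1-2\beta=\theta(k_0)$, the number $\alpha^2$ is a constant multiple of $\nu^{-\theta(k_0)}$, and
$\theta(k_0)<1$. All implied constants below depend only on $k,k_0,k_1,L$. The index $j$ runs through $\nu-1,\dots,2\nu-1$.
\medskip

\noindent\emph{Step 1: the system.} Let $l\ge2\nu$ and $\lambda>1$; both are fixed later. The state space is
$\R\oplus\R^{\mathcal I}\oplus\R^{\mathcal I}$ with $\mathcal I=\{-l,\dots,l\}$, and $e_0$ is the unit vector of the first summand.
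Let $J_{\mathcal I}$ be the compression of $J$ to $\mathcal I$. In \eqref{sysz}, we take $b=c^T=e_0$ and
\[
 S_1=S=\begin{bmatrix}0&\eta f^T&0\\ \eta f&0&\tau J_{\mathcal I}\\0&\tau J_{\mathcal I}^T&0\end{bmatrix},\qquad
 D=\diag\Big(1,\ (\lambda^{i-l-1})_{i\in\mathcal I},\ (\lambda^{-i-2l-1})_{i\in\mathcal I}\Big).
\]
Then $S=S^T$, $\|S\|^2\le\eta^2+\tau^2=1$ and $D\le I$. So the system belongs to $\mathcal P$ and has the asserted structure.
\medskip

\noindent\emph{Step 2: random controls.} Let $\xi_1(t)$ and $\xi_2(t)$ be independent stationary Markov processes on $\{\pm1\}$
which change sign at the rates $s/2$ and $s'/2$, where $s'=\lambda^{3l+2}/s$. We apply
\[
 u=k_1\xi_1\xi_2+\delta\xi_1+\delta',\qquad |\delta|,|\delta'|\le(k-k_1)/2.
\]
Almost every path is a piecewise constant admissible control. We regard $\mu(t)(\xi)=\mathbb E[z(t)\mid\xi(t)=\xi]$ as an element of
$L^2(\{\pm1\}^2;\R^n)$, with the uniform probability measure. Let $\mathcal L$ multiply the characters
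$1,\xi_1,\xi_2,\xi_1\xi_2$ by $0,s,s',s+s'$, respectively. Then $-\mathcal L$ is the symmetric generator of $\xi$. The first
moment equation for Markov jump systems \cite{costa}, obtained by conditioning on a jump in $[t,t+dt]$, reads
$D(\dot\mu+\mathcal L\mu)+\mu=u(S\mu+e_0)$ with $\mu(0)=0$. For $\sigma>0$, the average
$\hat\mu=\sigma\int_0^\infty e^{-\sigma t}\mu(t)\,dt$ therefore satisfies
\begin{equation}\label{moment}
 \hat\mu=\big(I+D(\sigma+\mathcal L)\big)^{-1}u\,(S\hat\mu+e_0).
\end{equation}
The averaged output is $\langle e_0,\hat\mu\rangle$. We write $\hat\mu_j(\delta,\delta')$ for the solution at
\[
 s=s_j:=\lambda^{l+1/2-j},\qquad s'=\lambda^{2l+3/2+j}.
\]

\noindent\emph{Step 3: separation of scales.} Let $\sigma=1$ and $\lambda\to\infty$. Both rates tend to infinity. In the second
block, $Ds$ has the entries $\lambda^{i-j-1/2}$, while $Ds'\to\infty$. In the third block, $Ds'$ has the entries
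$\lambda^{j-i+1/2}$, while $Ds\to0$. Hence the inverse in \eqref{moment} converges to the symmetric contraction $\mathcal M_j$ which
acts as
\[
 \diag(\tfrac12,I,I)\ \text{ on }1,\qquad \diag(0,\Pi_j,I)\ \text{ on }\xi_1,\qquad
 \diag(0,0,\Pi_j^\perp)\ \text{ on }\xi_2\text{ and }\xi_1\xi_2.
\]
As $\mathcal M_j(ue_0)=\delta'\mathcal M_je_0$, the limit of $\hat\mu_j$ is
\[
 \Phi_j(\delta,\delta')=\delta'(I-\mathcal M_juS)^{-1}\mathcal M_je_0.
\]
This function is analytic and bounded by $1/(1-k)$ for complex $|\delta|,|\delta'|\le(k-k_1)/2$.

We compute two of its Taylor coefficients. The operator $\mathcal G=(I-k_1\mathcal M_j\xi_1\xi_2S)^{-1}\mathcal M_j$ is symmetric, and
the coefficient of $\delta^i\delta'$ in $\Phi_j$ is $(\mathcal G\xi_1S)^i\mathcal Ge_0$. We regard $f$ as a vector in the second
block. Then $Se_0=\eta f$ and $\mathcal M_j(\xi_1\xi_2f)=0$, so $\mathcal Ge_0=e_0/2$. Substitution shows that
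\[
 \mathcal G(\xi_1f)=(0,\ \xi_1v,\ \xi_2v'),\qquad\text{where}\quad v=\Pi_j(f+k_0J_{\mathcal I}v'),\quad
 v'=k_0\Pi_j^\perp J_{\mathcal I}^Tv.
\]
Thus $v=v_j^{(l)}$ solves \eqref{vj} with $J_{\mathcal I}$ in place of $J$. Let $[\mu]$ denote the second block of the coefficient
of $\xi_1$ in $\mu$. We conclude that
\begin{equation}\label{taylor}
 \begin{aligned}
 &\text{the coefficient of $\delta\delta'$ in $[\Phi_j]$ is }\tfrac\eta2v_j^{(l)},\\
 &\text{the coefficient of $\delta^2\delta'$ in $\langle e_0,\Phi_j\rangle$ is }\tfrac{\eta^2}4\langle f,v_j^{(l)}\rangle.
 \end{aligned}
\end{equation}
The contractions $J_{\mathcal I}$ converge strongly to $J$ as $l\to\infty$. By the Neumann series, $v_j^{(l)}\to v_j$ in norm.
\medskip

\noindent\emph{Step 4: finite differences.} For large $r$, the $(L+1)^2$ nodes $(\delta,\delta')\in\{0,h,\dots,Lh\}^2$ lie in the
permitted range. Interpolate a function at these nodes by a polynomial of degree at most $L$ in each variable, and let
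$\mathcal D_i$ extract the coefficient of $\delta^i\delta'$, for $i=1,2$. Then $\mathcal D_i$ is a linear combination of the nodal
values with weights $O(h^{-i-1})$. It is exact on polynomials of total degree $L$. By Cauchy's estimates, it reproduces the
coefficients \eqref{taylor} up to $O(h^{L-i})=O(1/\nu)$, uniformly in $l$ and $j$.

We now fix first $l$ and then $\lambda$ so large that
\begin{equation}\label{approx}
 \mathcal D_1[\hat\mu_j]=\frac\eta2v_j+O(1/\nu),\qquad
 \Psi_j:=\mathcal D_2\langle e_0,\hat\mu_j\rangle=\frac{\eta^2}4\langle f,v_j\rangle+O(1/\nu)
\end{equation}
for all $j$. This fixes the system. By continuity, \eqref{approx} holds for all $\sigma$ in a neighbourhood of $1$.
\medskip

\noindent\emph{Step 5: proof of (i).} Suppose that a model \eqref{general} satisfies $\LT{y-y_r}\le\varepsilon\LT u$ for all $T$
and all admissible controls, where $\varepsilon=r^{-\theta'}$. Then $\int_0^T|y-y_r|\,dt\le\varepsilon kT$ on almost every path.
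Integration by parts gives
\begin{equation}\label{abel}
 \sigma\int_0^\infty e^{-\sigma t}\,\mathbb E|y(t)-y_r(t)|\,dt\le\varepsilon k\qquad\text{for all }\sigma>0.
\end{equation}
In particular, the Laplace transform of $\mathbb Ey_r$ is analytic in the right half-plane. The moment equation of the reduced
model has dimension $4r$, and it yields
\begin{equation}\label{rational}
 \sigma\int_0^\infty e^{-\sigma t}\,\mathbb Ey_r(t)\,dt
 =\big\langle C_r(u)^T,(\sigma+\mathcal L-A_r(u))^{-1}b_r(u)\big\rangle+\mathbb Ec_r(u).
\end{equation}
This holds for large $\sigma$ and, by analytic continuation, for every $\sigma>0$ at which the inverse exists. Fix $\sigma$ near $1$
such that \eqref{approx} holds and the inverse exists for all $s_j$ and all nodes.

The matrix $s(\sigma+\mathcal L-A_r(u))$ is quadratic in $s$. So the right-hand side of \eqref{rational} is a rational function of
$s$ of degree at most $8r$. Applying $\mathcal D_2$ gives a real rational function $\Psi$ of degree at most $d=8r(L+1)^2$. By
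\eqref{abel} and \eqref{choice},
\[
 |\Psi(s_j)-\Psi_j|=O(h^{-3}\varepsilon)=o(\alpha^2).
\]
Also $1/\nu=o(\alpha^2)$. For large $r$, Lemma \ref{toeplitz}(a) and \eqref{approx} therefore show that the $\nu$ increments
$\Psi(s_j)-\Psi(s_{j-1})$, $\nu\le j<2\nu$, strictly alternate in sign. Each of the $\nu/2$ disjoint intervals
$(s_{j+1},s_{j-1})$ with even $j\in[\nu,2\nu)$ then contains a pole or a critical point of $\Psi$. There are at most $3d$ such
points. But $\nu/2=25(L+1)^2r>3d$, a contradiction.
\medskip

\noindent\emph{Step 6: proof of (ii).} Suppose that $\LT{\dist(z,\mathcal V)}\le\varepsilon\LT u$ for all $T$ and all admissible
controls, now with $\varepsilon=r^{-\theta'/2}$. The coefficient of $\xi_1$ in $\hat\mu_j$ is
$\sigma\int_0^\infty e^{-\sigma t}\,\mathbb E[\xi_1(t)z(t)]\,dt$. The distance from $\mathcal V$ is a seminorm, so the argument for
\eqref{abel} shows that this vector is within $\varepsilon k$ of $\mathcal V$. Let $\mathcal V'$ be the projection of $\mathcal V$ onto
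the second block. By \eqref{approx} and \eqref{choice},
\[
 \dist(v_j,\mathcal V')=O(h^{-2}\varepsilon+1/\nu)=o(\alpha)
\]
for all $j$. Since $\dim\mathcal V'\le r\le\nu/4$, this contradicts Lemma \ref{toeplitz}(b) for large $r$.
\end{proof}

We can now state the main result. Define the worst-case output error and the worst-case Kolmogorov width by
\[
 e_r(k)=\sup_{\mathcal P}\ \inf_{\text{ROM}}\ \sup_{T,u}\frac{\LT{y-y_r}}{\LT u},\qquad
 d_r(k)=\sup_{\mathcal P}\ \inf_{\dim\mathcal V\le r}\ \sup_{T,u}\frac{\LT{\dist(K^{1/2}x,\mathcal V)}}{\LT u}.
\]
The inner suprema run over $T>0$ and admissible controls with $\LT u\neq0$. The first infimum may be taken over the Galerkin
models, the bilinear models, or all models \eqref{general} of order at most $r$. In each case, Corollary \ref{upper} and Theorem
\ref{lower} give the following.

\begin{kor}\label{main}
For every $0<k<1$,
\[
 \lim_{r\to\infty}\frac{\log e_r(k)}{\log r}=-\frac2\pi\arccos k,\qquad
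 \lim_{r\to\infty}\frac{\log d_r(k)}{\log r}=-\frac1\pi\arccos k.
\]
Both limits are unchanged if $\mathcal P$ is restricted to the systems with $m=1$, $A\le-I$, $N_1=N_1^T$, $C=B^T$ and $|B|=1$.
\end{kor}

\begin{remark}
The threshold in Theorem \ref{exist} is sharp as well. Let $\cos(\pi/2p)<\kappa<1$, and suppose that the $S_p$-norms of the
Gramians could be bounded uniformly over $\mathcal P$. For $k$ between $\cos(\pi/2p)$ and $\kappa$, Theorem \ref{bound} would give
$e_r(k)\le r^{-1/p+o(1)}$. This is impossible, because $\theta(k)<1/p$.
\end{remark}

\begin{remark}
The slow convergence in Theorem \ref{lower} is caused by the time dependence of the control. If the control in the bilinear term
is frozen, the transfer function is $\int(s+t)^{-1}dm(t)$ with a probability measure $m$ on $[1-k,\infty)$. Discard $t>2^L$, and
use $L$ Taylor terms on each remaining dyadic interval as in Lemma \ref{linear}. This gives a linear model of order $O(L^2)$ with
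$\mathcal H_\infty$-error $O(2^{-L})$. So each frozen system can be reduced at a rate $e^{-c\sqrt r}$; compare \cite{opmeer}.
\end{remark}

\section{Conclusions}

We have studied bilinear systems with a symmetric negative definite state matrix whose coupling matrices may be as stiff as the
state matrix itself. With a matrix in place of the scalar shift of the type II Gramians, reduced models with mesh-independent
error bounds exist for all control amplitudes $k<1$. Up to logarithms, their output error decays at least like
$r^{-\frac2\pi\arccos k}$, and no model that is affine in its state achieves a better exponent over the whole class.

These are worst-case statements. The extremal systems are abstract matrix examples with widely spread spectra, and a particular
PDE may admit a faster rate. Reduced models that are nonlinear in their state are not covered by the output lower bound. We have
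not addressed the cost of solving \eqref{gramP} and \eqref{gramQ} for large $n$.

\appendix
\section{Proof of Lemma \ref{riesz}}

For a square matrix, $\re Z$ and $\im Z$ denote the Hermitian matrices with $Z=\re Z+\ii\im Z$. Powers are principal. We use the
following case of \cite[Theorem 1.4]{heinavaara}. For Hermitian $R,H$ and $p>0$, there is a positive measure $\mu$ on $\R^2$
with
\begin{equation}\label{hein}
 \tr|xR+yH|^p=\int|xa+yb|^p\,d\mu(a,b)\qquad\text{for all }x,y\in\R.
\end{equation}
After reflecting half of the plane at the origin, we may assume that $a\ge0$ on the support of $\mu$. We first transfer an
inequality of Verbitsky and Ess\'en, see \cite{essen}, to matrices.

\begin{lem}\label{essenlem}
Let $1<p<2$. If $Z$ has real eigenvalues and $\re Z>0$, then $\cos(\pi/2p)\|Z\|_{S_p}\le\|\re Z\|_{S_p}$.
\end{lem}
\begin{proof}
Write $Z=R+\ii H$, take $\mu$ from \eqref{hein}, and put $\psi=\pi/2p$. We show that
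\begin{gather}
 \re\tr Z^p=\int\re(a+\ii b)^p\,d\mu,\label{A1}\\
 \|Z\|_{S_p}^p\le\int|a+\ii b|^p\,d\mu,\label{A2}\\
 |a+\ii b|^p\le a^p/\cos^p\psi-\tan\psi\,\re(a+\ii b)^p\qquad(a\ge0).\label{A3}
\end{gather}
The eigenvalues of $Z$ are positive, so $\tr Z^p>0$, and these three statements imply the lemma.

\emph{Proof of \eqref{A1}.} The function $\zeta\mapsto\tr(\zeta R+\ii H)^p-\zeta^p\tr R^p$ is analytic for $\re\zeta>0$ and
continuous up to the boundary. As $\zeta R$ is normal, its eigenvalues can be matched with those of $\zeta R+\ii H$ up to a
bounded error. So the function is $O(1+|\zeta|^{p-1})$, and its real part is the Poisson integral of its boundary values. At
$\zeta=1$, this reads
\[
 \re\tr Z^p-\tr R^p=\frac{\cos(\pi p/2)}\pi\int_{\R}\frac{\tr|yR+H|^p-|y|^p\tr R^p}{1+y^2}\,dy.
\]
The same identity holds for scalars $a\ge0$ and $b$. Now \eqref{A1} follows from \eqref{hein} and Fubini's theorem, which applies
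because $\big||ya+b|^p-|ya|^p\big|\le C(1+|y|^{p-1})|a+\ii b|^p$.

\emph{Proof of \eqref{A2}.} Let $t>0$. By Brouwer's theorem, the equation $X=tI+Z^*X^{-1}Z$ has a solution with
$tI\le X\le(t+\|Z\|^2/t)I$. For $|w|=1$, we have
\[
 tI+2\ii\im(wZ)=(X-wZ)^*X^{-1}(X+wZ).
\]
Let $\mathbb E$ be the mean over $|w|=1$. By subharmonicity, $\mathbb E\log|\det(tI+2\ii\im(wZ))|\ge\log\det X$. For scalars, the
same factorisation gives
\[
 \phi(s):=\mathbb E\log|t+2\ii s\im w|=\log x\qquad\text{if }s^2=x(x-t),\ x\ge t.
\]
Let $x_1\ge x_2\ge\dots$ be the eigenvalues of $X$. The factors in $Z=X^{1/2}\cdot X^{-1/2}Z$ have the singular values
$\sqrt{x_j}$ and $\sqrt{x_j-t}$. By Horn's inequality \cite{bhatia}, the singular values $s_j$ of $Z$ are logarithmically
majorised by the numbers $\sqrt{x_j(x_j-t)}$. Since $\phi(s)$ is increasing and convex in $\log s$, we obtain
\[
 \sum_j\phi(s_j)\le\log\det X\le\mathbb E\log|\det(tI+2\ii\im(wZ))|.
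\]
Subtract $\log\det(tI)$ and integrate against $t^{p-1}dt$. We have $\int_0^\infty\log|1+\ii y/t|\,t^{p-1}dt=c_p|y|^p$ with
$0<c_p<\infty$. Hence $\mathbb E|\im w|^p\,\|Z\|_{S_p}^p\le\mathbb E\tr|\im(wZ)|^p$. By \eqref{hein}, the right-hand side equals
$\mathbb E|\im w|^p\int|a+\ii b|^pd\mu$.

\emph{Proof of \eqref{A3}.} On $(0,\pi/2)$, the derivative of $(1+\tan\psi\cos p\vartheta)/\cos^p\vartheta$ has the sign of
$\sin\vartheta-\tan\psi\,\sin((p-1)\vartheta)$. The ratio $\sin((p-1)\vartheta)/\sin\vartheta$ increases, and it equals $\cot\psi$ at
$\vartheta=\psi$. So the maximum is attained at $\psi$ and equals $1/\cos^p\psi$. This is \eqref{A3} in polar coordinates.
\end{proof}

\begin{proof}[Proof of Lemma \ref{riesz}]
Put $\rho=XX^*$, $\Gamma=XY^*$ and $\Lambda=\rho-\Gamma$. The range of $X$ is invariant under $\Lambda$, and projecting $Y$ onto it
does not increase its norm. So we may assume that $\rho>0$. The case $q=2$ follows from the others by continuity.

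\emph{The case $q>2$.} Choose an orthonormal basis in which $\Lambda$ is upper triangular. Let $Z$ be the upper triangular matrix
with real diagonal and $\re Z=\rho^{q-1}$. Then $\re\tr(Z\Lambda)=0$. H\"older's inequality and Lemma \ref{essenlem} give
\[
 \|X\|_{S_{2q}}^{2q}=\re\tr(Z\rho)=\re\tr(Z\Gamma)\le\frac{\|X\|_{S_{2q}}^{2q-2}}{\cos(\pi/2p)}\,\|X\|_{S_{2q}}\|Y\|_{S_{2q}}.
\]

\emph{The case $1<q<2$.} Put $\psi=\pi/2q$, so that $\sin\psi=\cos(\pi/2p)$, and put $w=e^{\ii\psi}\cos\psi$. For $t>0$, let
\[
 Q_t=(tI+w\rho)(tI+\bar w\rho),\qquad \Theta=\sin^2\psi\,\rho-\re\Gamma=\re(\Lambda-w\rho).
\]
For $U>0$, we have $\log\det(Q_t^{-1}U)\le\tr\big(Q_t^{-1}(U-Q_t)\big)$. We apply this to $U=(tI+\Lambda)(tI+\Lambda)^*$ and
subtract $2\tr\Theta/t$. With $\varphi(x)=\log|1+x|-\re x$, and with the eigenvalues $\lambda_j$ of $\Lambda$ and $\rho_j$ of
$\rho$, the result is
\begin{equation}\label{tangent}
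\begin{split}
 2\sum_j\big(\varphi(\lambda_j/t)-\varphi(w\rho_j/t)\big)\le{}&2\tr\big(\Theta\,[Q_t^{-1}(tI+\rho)-t^{-1}I]\big)\\
 &+\tr\big(Q_t^{-1}(\Gamma\Gamma^*-\sin^2\psi\,\rho^2)\big).
\end{split}
\end{equation}
We integrate against $t^{q-1}dt$. For $x$ off the negative real axis,
\[
 \int_0^\infty\varphi(x/t)\,t^{q-1}dt=\frac{\pi\re x^q}{q\sin\pi q},\qquad
 \int_0^\infty\Big(\frac1{t+x}-\frac1t\Big)t^{q-1}dt=\frac{\pi x^{q-1}}{\sin\pi q}.
\]
We have $\re w^q=0$, $\re\lambda_j^q\le0$ and $\sin\pi q<0$. So the left-hand side of \eqref{tangent} has a nonnegative integral.
Next,
\[
 \frac{t+\rho_j}{|t+w\rho_j|^2}-\frac1t=\re\Big[\frac{e^{\ii\psi}}{\cos\psi}\Big(\frac1{t+w\rho_j}-\frac1t\Big)\Big]
 \qquad\text{and}\qquad\re(e^{\ii\psi}w^{q-1})=0.
\]
So the first term on the right has integral zero. Finally, $\int_0^\infty Q_t^{-1}t^{q-1}dt$ is a positive multiple of
$\rho^{q-2}$. Therefore
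\[
 \sin^2\psi\,\|X\|_{S_{2q}}^{2q}\le\tr(\rho^{q-2}\Gamma\Gamma^*)=\tr\big((X^*X)^{q-1}Y^*Y\big)
 \le\|X\|_{S_{2q}}^{2q-2}\|Y\|_{S_{2q}}^2.\qedhere
\]
\end{proof}

\end{document}
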